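\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\noindent{\it Proof: }\rm}{\hfill$\Box$\par\medbreak}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}

\title{An Iterated Logarithm Law for Robustness under Re-draw\\ of Gaussian Scenarios with Uncertain Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A blackbox function is modeled as a unit-variance Gaussian Process (GP) whose kernel $k^\delta$ depends on an uncertain parameter $\delta$, and its worst value over $N$ sampled scenarios is maximized. We determine the probability $V_N$ that one more scenario changes the optimal value. On the cube $[0,1]^n$, we prove that $NV_N/\log\log N$ converges to an explicit constant. If $1-k^\delta(x,y)$ vanishes like $\|x-y\|^{a(\delta)}$, the constant is $n/\sup_b b\,\Prob(a(\delta)\ge b)$. We then treat an arbitrary compact domain and kernels comparable to a single kernel $k$. The number of scenarios needed for $V_N\le p$ with confidence $1-\zeta$ is of order $(\Gamma+\log(1/\zeta))/p$, where $\Gamma$ is half the squared expected maximum of the GP with kernel $p^{1-k}$. The constants do not depend on the domain or on $k$, and the leading constant is one when $\Gamma$ is unbounded and slowly varying in $\log(1/p)$.
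\end{abstract}

\section{Introduction}
Robust blackbox optimization seeks a decision that performs well under every value of a parameter that the designer cannot control. In the scenario approach, one samples $N$ versions of the objective and maximizes their minimum. The resulting value is a useful certificate only if a fresh version of the objective is unlikely to lower it.

Bopardikar and Srivastava~\cite{BS} studied this approach when each scenario is a GP path with its own randomly drawn kernel. Their notion of \emph{robustness under re-draw} asks that the max-min value be unchanged by each of $\alpha$ fresh scenarios. To choose $N$, they use a distribution-free bound that is valid for a decision fixed in advance. The max-min decision, however, is placed where the sampled scenarios happen to be most benign. This paper asks what that selection costs: \emph{how does the probability that a re-draw changes the value depend on the kernel, and on the uncertainty about the kernel?}

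For convex scenario programs, the violation probability is at most of order $n/N$ in dimension $n$~\cite{CC,CG}. GP paths are not concave, so this theory does not apply. Guarantees for nonconvex programs can be stated in terms of the observed number of scenarios that determine the solution~\cite{CGR}, and sharp versions have recently been obtained~\cite{Cal}. They do not predict that number. A priori upper bounds are available through the VC dimension~\cite{ATC}, through distribution-dependent refinements of it~\cite{Han,KZ}, and through a margin imposed on the constraints~\cite{Lau}. In our setting no margin is imposed, and the VC dimension is infinite already for the squared exponential kernel on a square.

Several works in probability are closer to our question. The maximum of the minimum of a \emph{fixed} number of GPs is studied at high levels in~\cite{DHJT}, and the max-min of a matrix with independent entries in~\cite{EMR}. The pointwise extreme of $N$ GPs has a local limit at the scale $1-k\approx1/\log N$~\cite{BR,Kab}. Our problem involves a growing number of windows of that size, and so resembles the random coverings of Janson~\cite{Jan}. The closest result that we know is due to Montanari, Zhong and Zhou~\cite{MZZ}. It treats the linear kernel on the unit sphere of $\real^n$, known as the negative perceptron. They show that a margin of $-u$ can be kept against about $n\log u/\Phi(-u)$ Gaussian constraints, as $n\to\infty$ and then $u\to\infty$. The exact capacity of that model has since been announced; see~\cite[Section 4.2]{CE}. These results concern one kernel on one domain.

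We prove two main results. The first is an iterated logarithm law on the cube, with an exact constant, when the smoothness of the kernel is itself uncertain and may differ between coordinates (Theorem~\ref{thm:loglog}). The constant is neither an average nor a worst case of the constants of the individual kernels. The second is a pair of matching non-asymptotic bounds for an arbitrary domain and an arbitrary family of comparable kernels (Theorem~\ref{thm:general}). It requires no stationarity or finite dimensionality, and it gives the formula of~\cite{MZZ} uniformly over all dimensions $n\ge2$. Both results show that the sample size in~\cite[Proposition 4.1]{BS} needs an additional term, which they identify.

Section~\ref{sec:background} recalls the Gaussian inequalities that we use, and Section~\ref{sec:problem} defines the model. The results are stated in Section~\ref{sec:main} and evaluated on examples in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} lists open questions. All proofs are in the appendix.

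\section{Background Results and Notation}\label{sec:background}
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\Psi:=1-\Phi$. All GPs are centered. The \emph{metric} of a GP $Z$ is $\varrho(x,y):=(\E(Z(x)-Z(y))^2)^{1/2}$. The expected maximum of $Z$ over a set means the supremum of the expected maxima over its finite subsets. Inequalities between vectors are coordinatewise.

\subsection{Gaussian Maxima \cite{BLM}}
Call $M$ \emph{$\sigma$-subgaussian} if $\E\,\e^{z(M-\E M)}\le \e^{z^2\sigma^2/2}$ for all $z\in\real$.

\begin{theorem}[Standard estimates]\label{thm:standard}\
\begin{enumerate}
\item (Sudakov--Fernique) If the metric of $Z$ is at most that of $Z'$, then $\E\max Z\le\E\max Z'$.
\item (Concentration) The maximum of a continuous GP on a compact set, with variances at most $\sigma^2$, is integrable and $\sigma$-subgaussian.
\item If $M_1,\dots,M_m$ are $\sigma$-subgaussian, then $\E\max_jM_j\le\max_j\E M_j+\sigma\sqrt{2\log m}$.
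\item The expected maximum of $m$ independent standard normals is at least $\sqrt2(\sqrt{\log m}-c_0)$, where $c_0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\subsection{Comparison of Max-Min Values \cite{Gor}}
We need the following special case of Gordon's inequality.

\begin{theorem}[Gordon]\label{thm:gordon}
Let $G_1,\dots,G_N$ be independent unit-variance GPs on a finite set $S$, and let $Y_1,\dots,Y_N$ be another such family. If $\E G_i(x)G_i(y)\le\E Y_i(x)Y_i(y)$ for all $i,x,y$, then for all $u$,
\[
\Prob\Big(\min_{x\in S}\max_iG_i(x)\ge u\Big)\le\Prob\Big(\min_{x\in S}\max_iY_i(x)\ge u\Big).
\]
\end{theorem}

\section{Problem set-up}\label{sec:problem}
The decision set $X$ is a compact metric space, possibly finite. As in~\cite{BS}, a scenario $d=(\omega,\delta)$ consists of a random parameter $\delta\in\Delta$ and a realization $\omega$ of a GP. It defines an objective $F(\cdot,d)$. The following assumption holds throughout.

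\begin{assumption}[Gaussian scenarios]\label{as:gp}
Given $\delta$, the function $F(\cdot,d)$ is a GP with continuous paths and kernel $k^\delta$. Moreover, $k^\delta(x,x)=1$, and $k^\delta(x,y)<1$ for $x\ne y$.
\end{assumption}

For independent scenarios $D_N=\{d_1,\dots,d_N\}$, the scenario value is
\[
J(D_N):=\max_{x\in X}\min_{i\le N}F(x,d_i).
\]
A policy that queries the pairs $(x_t,d_{i_t})$ incurs the \emph{scenario regret under re-draw}~\cite{BS}
\begin{equation}\label{eq:regret}
\frac1T\sum_{t=1}^T\Big(J(D_N\cup\{d^t_{N+1}\})-F(x_t,d_{i_t})\Big),
\end{equation}
where the sequence $d^t_{N+1}$ runs through $\alpha\le T$ fresh independent scenarios. We say that \emph{robustness under re-draw} holds if \eqref{eq:regret} is unchanged when each $J(D_N\cup\{d_{N+1}^t\})$ is replaced by $J(D_N)$.

\begin{definition}[Re-draw risk]
For a fresh scenario $d$, the \emph{re-draw risk} is
\[
V_N:=\Prob\big(J(D_N\cup\{d\})\ne J(D_N)\,\big|\,D_N\big).
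\]
For $p,\zeta\in(0,1)$, the \emph{sample complexity} is $N^*(p,\zeta):=\min\{N\ge1:\Prob(V_N>p)\le\zeta\}$.
\end{definition}

Our goal is to compute $V_N$ and $N^*$ from the law of the kernel.

\section{Re-draw Risk of the Scenario Solution}\label{sec:main}
We first relate the risk to robustness and to the scenario value. We then treat uncertain smoothness on the cube, and finally general domains.

\subsection{Risk and robustness}

\begin{proposition}[Exact risk]\label{prop:risk}
Almost surely, the max-min decision is unique and $V_N=\Phi(J(D_N))$. For every policy, the conditional probability of robustness under re-draw, given $D_N$, is $(1-V_N)^\alpha$.
\end{proposition}

Thus robustness has probability at least $1-\eta$, with confidence $1-\zeta$, if and only if
\begin{equation}\label{eq:alpha}
N\ge N^*\big(1-(1-\eta)^{1/\alpha},\zeta\big).
\end{equation}
The risk also controls any decision $\hat x$ computed from $D_N$, such as the output of a bandit algorithm. Indeed, a fresh scenario falls below $\min_iF(\hat x,d_i)$ at $\hat x$ with probability $\Phi(\min_iF(\hat x,d_i))\le V_N$.

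Proposition 4.1 of~\cite{BS} states that $N=\lceil(\alpha/\eta)\log(1/\zeta)\rceil$ suffices for every finite $X$. Its proof applies a bound for a fixed decision to the sample-dependent maximizer, and the statement fails in general. If the values at distinct points are independent, then
\[
\Prob(V_N\le p)=\big(1-(1-p)^N\big)^{|X|},
\]
which tends to zero as $|X|\to\infty$. Upper bounds on \eqref{eq:regret} are not affected by this step, because a re-draw can only lower $J$.

\subsection{Uncertain smoothness}

\begin{assumption}[Smoothness exponents]\label{as:smooth}
The domain is $X=[0,1]^n$. There are $a_0>0$ and a measurable map $a:\Delta\to[a_0,2]^n$ with the following property. For each $\tau\in(0,1/2]$ there is $K_\tau$ such that, for all $\delta,x,y$,
\[
K_\tau^{-1}\sum_{l=1}^n|x_l-y_l|^{(1+\tau)a_l(\delta)}\le1-k^\delta(x,y)\le K_\tau\sum_{l=1}^n|x_l-y_l|^{(1-\tau)a_l(\delta)}.
\]
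\end{assumption}

The squared exponential kernel has exponents $2$, and the exponential kernel has exponents $1$. Stationarity is not required.

\begin{theorem}[Iterated logarithm law]\label{thm:loglog}
Under Assumption~\ref{as:smooth}, let
\[
\chi:=\inf_{b\in(0,2]^n}\frac{1/b_1+\dots+1/b_n}{\Prob(a(\delta)\ge b)}\in\Big[\frac n2,\frac n{a_0}\Big].
\]
\begin{enumerate}
\item As $N\to\infty$, $\ NV_N/\log\log N\to\chi$ in probability and in $L^1$.
\item For every fixed $\zeta\in(0,1)$, $\ N^*(p,\zeta)\sim\chi\,p^{-1}\log\log(1/p)$ as $p\to0$.
\end{enumerate}
Claim 1 also holds if the cube is replaced by finite subsets $X_N$ that come within sup-norm distance $\frac14(\log N)^{-1/a_0}$ of each of its points.
\end{theorem}

When all coordinates share a scalar exponent $a(\delta)$, the constant is
\begin{equation}\label{eq:iso}
\chi=\frac{n}{\sup_{b>0}\,b\,\Prob(a(\delta)\ge b)}.
\end{equation}
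The formula expresses a trade-off. Scenarios of smoothness at least $b$ can distinguish only about $(\log N)^{n/b}$ decisions, but they form only a fraction $\Prob(a(\delta)\ge b)$ of the sample. Each such subpopulation certifies an upper bound on the risk by itself. The theorem says that, to first order, the whole sample does no better than its best subpopulation. Optimizations over subsets of this kind are familiar from the generalized random energy model and its nonhierarchical version~\cite{BK}.

By \eqref{eq:alpha}, the number of scenarios needed to withstand $\alpha\to\infty$ re-draws, for fixed $\eta$ and $\zeta$, is
\[
(1+o(1))\,\frac{\chi\,\alpha\log\log\alpha}{\log(1/(1-\eta))}.
\]
Moreover, by the usual exchangeability identity (see~\cite{Cal}), the expected number of scenarios whose removal changes $J(D_N)$ equals $N\E V_{N-1}$. It is therefore asymptotic to $\chi\log\log N$, even for analytic paths in one dimension. For convex programs it is bounded in terms of the dimension.

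\subsection{Arbitrary domains and kernels}

\begin{assumption}[Comparable kernels]\label{as:comp}
There are $K\ge1$ and a kernel $k=k^{\delta_0}$ such that $K^{-1}(1-k)\le1-k^\delta\le K(1-k)$ on $X\times X$ for every $\delta$.
\end{assumption}

Every single kernel satisfies this assumption with $K=1$. For $\lambda>0$, the function $k_\lambda:=\e^{-\lambda(1-k)}$ is again a kernel with unit diagonal, as its power series in $k$ shows. Let $Z_\lambda$ be a GP with kernel $k_\lambda$, and define
\[
\Gamma(\lambda):=\frac12\Big(\E\max_{x\in X}Z_\lambda(x)\Big)^2.
\]
This quantity is finite, and it is at most $\log|X|$. On a finite domain it can be estimated by simulating one GP, without solving any max-min problem.

\begin{theorem}[Matching bounds]\label{thm:general}
For $\epsilon\in(0,1/2]$ and $K\ge1$ there is $C=C(\epsilon,K)\ge1$ such that the following holds under Assumption~\ref{as:comp}. Let $N\ge1$, $0<p\le1/10$ and $L=\log(1/p)$.
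\begin{enumerate}
\item $\Prob(V_N>p)\le\exp\big((1+\epsilon)\Gamma(CL)+C-(1-\epsilon)Np\big)$.
\item If $Np\le(1-\epsilon)\Gamma(L/C)-C$, then $\Prob(V_N>p)\ge1-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sample complexity]\label{cor:complexity}
Under Assumption~\ref{as:comp}, for all $p\le1/10$ and $\zeta\le1/2$,
\[
c_K\,\frac{\Gamma(\log\frac1p)+\log\frac1\zeta}{p}\le N^*(p,\zeta)\le C_K\,\frac{\Gamma(\log\frac1p)+\log\frac1\zeta}{p},
\]
where $c_K,C_K>0$ depend only on $K$. If $\Gamma(\lambda)\to\infty$ and $\Gamma(2\lambda)/\Gamma(\lambda)\to1$ as $\lambda\to\infty$, then $N^*(p,\zeta)\sim\Gamma(\log\frac1p)/p$ as $p\to0$, for every fixed $\zeta\in(0,1)$.
\end{corollary}

Thus $\Gamma(\log\frac1p)$, which belongs to the kernel $p^{1-k}$, plays the role that the dimension plays in convex scenario theory. Here the bound is attained for every kernel, and not only for the worst one.

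\section{Illustrative Examples}\label{sec:examples}
\emph{Uncertain length scale.} The kernel in~\cite{BS} is $\exp(-(x-y)^2/(0.05+0.01\delta)^2)$ with $\delta\in[0,1]$. On the interval $[0,1]$ it gives $V_N\sim\log\log N/(2N)$ in probability. Since $\log\log N$ grows so slowly, this limit should not be used as a numerical approximation. At moderate $N$ the length scale matters, and Corollary~\ref{cor:complexity} accounts for it through $\Gamma$.

\emph{A rough minority.} Let the kernel be exponential with probability $q$ and squared exponential otherwise. By \eqref{eq:iso}, $\chi=n/\max\{1,2(1-q)\}$. A rare rough kernel has little effect. Once $q\ge1/2$, the constant is the same as if every scenario were rough.

\emph{A mixture that is worse than its components.} On the square, the kernel $\exp(-|x_1-y_1|-|x_2-y_2|^2)$ has $\chi=3/2$, and so does the kernel with the coordinates exchanged. If a fair coin chooses between them, then $\chi=\min\{3,2\}=2$.

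\emph{The sphere.} Let $k(x,y)=\langle x,y\rangle$ on the unit sphere of $\real^n$, $n\ge2$. In the notation of the appendix, $H(r)=(n-1)(\log(1/r)+O(1))$ and $\Lambda(r)\le n$ for $r\le1$. Apply parts 3 and 4 of Lemma~\ref{lem:geometry} with $\lambda r^2=\log\lambda$ and $\lambda r^2=1/\log\lambda$, respectively. This gives $\Gamma(\lambda)\sim\frac{n-1}2\log\lambda$, uniformly in $n$. Theorem~\ref{thm:general} then yields
\[
N^*(\Phi(-u),\zeta)\sim\frac{(n-1)\log u}{\Phi(-u)}\qquad(u\to\infty),
\]
uniformly in $n\ge2$, in agreement with~\cite{MZZ}.

\section{Conclusion and Future Directions}\label{sec:conclusion}
We determined how many Gaussian scenarios are needed for robustness under re-draw. On a cube, optimizing the decision costs a factor $\chi\log\log N$ in risk, where $\chi$ is set by one subpopulation of the kernels. On a general domain with comparable kernels, the cost is the squared expected maximum of a single auxiliary GP.

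Our proofs use the unit variance in an essential way, and we do not treat uncertain amplitudes. It also remains open to find a functional that covers both theorems, that is, incomparable kernels on a general domain, and to find the fluctuations of $NV_N$.

\appendix
\section{Appendix: Mathematical Proofs}

\subsection{Proof of Proposition~\ref{prop:risk}}
Condition on $\delta_1,\dots,\delta_N$ and write $F_i=F(\cdot,d_i)$. Fix points $x_1\ne x_2$ and an integer $m\ge1$. Set
\[
h_i:=k^{\delta_i}(\cdot,x_1)-k^{\delta_i}(\cdot,x_2),\qquad B_\pm:=\{x:\pm h_i(x)\ge1/m\text{ for all }i\}.
\]
The variable $\xi:=\sum_i(F_i(x_1)-F_i(x_2))$ has positive variance, and $F_i=\tilde F_i+h_i\xi/\E\xi^2$ with $(\tilde F_i)_i$ independent of $\xi$. Suppose that the compact sets $B_\pm$ are nonempty. Given $(\tilde F_i)_i$, the max-min value over $B_+$ is strictly increasing in $\xi$, and the one over $B_-$ is strictly decreasing. So the two values differ almost surely.

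This holds simultaneously for all $m$ and all $x_1\ne x_2$ in a countable dense set. The kernels are continuous, so any distinct $y_1,y_2$ satisfy $y_1\in B_+$ and $y_2\in B_-$ when $(x_1,x_2)$ is close to $(y_1,y_2)$ and $m$ is large. Hence the maximizer $x^*$ is almost surely unique.

A fresh scenario therefore changes the value exactly when $F(x^*,d)<J(D_N)$. Given $D_N$, the variable $F(x^*,d)$ is standard normal, so $V_N=\Phi(J(D_N))$. Finally, re-draws can only lower the value. Hence \eqref{eq:regret} is unchanged exactly when none of the $\alpha$ re-draws lowers it.

\subsection{Two bounds on the risk}
From now on, $0<p\le1/10$, $L:=\log(1/p)$, and $u\ge1$ is defined by $\Psi(u)=p$. We use the elementary bound $\Psi(z)\le\frac12\e^{-z^2/2}$ for $z\ge0$, and the bound $\phi(z)/\Psi(z)\le2z$ for $z\ge1$ together with its integral. They give
\begin{equation}\label{eq:mills}
u^2/2\le L\le2u^2,\qquad\phi(u)\le2up,\qquad\Psi(u+b/u)\ge p\,\e^{-3b}\quad(0\le b\le1).
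\end{equation}
Let $G_i:=-F(\cdot,d_i)$, and say that $x$ \emph{survives} if $G_i(x)<u$ for all $i\le N$. By Proposition~\ref{prop:risk}, $V_N>p$ if and only if some point survives. In particular, $V_N$ is nonincreasing in $N$.

Let $Z$ be a continuous GP on $X$, with metric $\varrho$ and closed balls $B(x,r)$. Let $H(r)$ be the logarithm of the largest size of a set with pairwise distances greater than $r$. Then $\e^{H(r)}$ balls of radius $r$ cover $X$. Define also
\[
\Lambda(r):=r^{-2}\sup_{x\in X}\Big(\E\max_{B(x,r)}Z\Big)^2.
\]

\begin{lemma}[Upper bound from a subpopulation]\label{lem:upper}
For $\epsilon\in(0,1/2]$ there is $\theta=\theta(\epsilon)\in(0,1)$ with the following property. Suppose that $2(1-k^\delta)\le\varrho^2$ for all $\delta$ in a set $E$ of probability $q$. Then, with $r=\theta/u$,
\[
\Prob(V_N>p)\le\exp\big(H(r)+\epsilon\Lambda(r)-(1-\epsilon)qNp\big).
\]
\end{lemma}

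\begin{proof}
Let $b=\epsilon/6$. Choose $\theta$ so small that $\theta^2\le b/2$ and $\e^{-\kappa}\le\epsilon/2$, where $\kappa:=\epsilon b^2/(8\theta^2)$. Fix a ball $B=B(x_0,r)$ and put
\[
I:=\{i:\delta_i\in E,\ G_i(x_0)\ge u+b/u\}.
\]
Since $G_i(x_0)$ is independent of $\delta_i$, \eqref{eq:mills} shows that $m:=|I|$ is binomial with mean at least $(1-\epsilon/2)qNp$.

Condition on all pairs $(\delta_i,G_i(x_0))$. For $i\in I$, the residuals $R_i:=G_i-k^{\delta_i}(\cdot,x_0)G_i(x_0)$ are independent GPs that vanish at $x_0$ and have metrics at most $\varrho$. For $x\in B$ and $i\in I$,
\[
k^{\delta_i}(x,x_0)G_i(x_0)\ge\Big(1-\frac{r^2}2\Big)\Big(u+\frac bu\Big)\ge u+\frac{b-\theta^2}u\ge u+\frac b{2u}.
\]
If $m\ge1$ and $x\in B$ survives, it follows that
\[
Y(x):=-\frac1{r\sqrt m}\sum_{i\in I}R_i(x)\ge\frac{b\sqrt m}{2\theta}.
\]
On $B$, the process $Y$ has variances at most one, and $\E\max_BY\le\sqrt{\Lambda(r)}$ by Sudakov--Fernique. By concentration, the conditional probability that $B$ contains a survivor is at most
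\[
\exp\Big(-\frac12\Big(\frac{b\sqrt m}{2\theta}-\sqrt{\Lambda(r)}\Big)_+^2\Big)\le\exp(\epsilon\Lambda(r)-\kappa m).
\]
Here we used $\frac12(y-z)_+^2\ge\frac\epsilon2y^2-\epsilon z^2$ for $y,z\ge0$. The last bound is trivially valid for $m=0$ as well. Finally,
\[
\E\,\e^{-\kappa m}\le\exp\big(-(1-\e^{-\kappa})\E m\big)\le\exp(-(1-\epsilon)qNp).
\]
A union bound over $\e^{H(r)}$ balls gives the claim.
\end{proof}

For lower bounds, we compare each $G_i$ with a process $\sqrt{1-s^2}\,\xi_i+sR_i(x)$, where $\xi_i$ is a standard normal variable common to all points. This process is below $u$ at $x$ exactly when
\begin{equation}\label{eq:beta}
R_i(x)<\beta_i:=\frac{u-\sqrt{1-s^2}\,\xi_i}{s}.
\end{equation}
Taking $R_i(x)$ standard normal shows that $\E\Psi(\beta_i)=p$. If $s^2\le1/2$ and $v:=us$, then by \eqref{eq:mills} the density of $\beta_i$ at $b$ is
\begin{equation}\label{eq:density}
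\frac{s\,\phi(u)}{\sqrt{1-s^2}}\exp\Big(\frac{b^2}2-\frac{(b-v)^2}{2(1-s^2)}\Big)\le3vp\,\e^{vb-v^2/2}.
\end{equation}

\begin{lemma}[Lower bound from separated cells]\label{lem:cells}
For $\epsilon\in(0,1/2]$ there is $v=v(\epsilon)\ge1$ with the following property. Suppose that $u^2\ge2v^2$. Let $\Delta_1,\dots,\Delta_m$ partition $\Delta$, and let $\mathcal P_1,\dots,\mathcal P_m$ be partitions of a finite set $S\subset X$. Assume that $1-k^\delta(x,y)\ge v^2/u^2$ whenever $\delta\in\Delta_j$ and $x,y$ lie in different cells of $\mathcal P_j$. Then
\[
\Prob(V_N\le p)\le m\epsilon+\e^m\sum_{\emptyset\ne A\subset\{1,\dots,m\}}c_A\,\e^{(1+\epsilon)q_ANp}.
\]
Here $q_A:=\Prob(\delta\in\bigcup_{j\in A}\Delta_j)$, and $c_A$ is the probability that two independent uniform points of $S$ share a cell of $\mathcal P_j$ for every $j\in A$.
\end{lemma}

\begin{proof}
Let $s=v/u$ and $\psi:=-\log\Phi$. We have $\psi(b)\le2\Psi(b)\le\e^{-b^2/2}$ for $b\ge0$, and $\psi(b)=O(1+b^2)$ for $b\le0$. By \eqref{eq:density}, for $v\ge1$,
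\[
\E\psi(\beta_i)^2\le3vp\,\e^{-v^2/2}\big(\sqrt\pi\,\e^{v^2/4}+O(1)\big).
\]
Choose $v$ so that this is at most $\epsilon^2p$. Since $\Psi=1-\e^{-\psi}\ge\psi-\psi^2/2$, we also get $\E\psi(\beta_i)\le(1+\epsilon^2/2)p$.

Take the $\xi_i$ independent of each other and of the scenarios, and set
\[
\Sigma_j:=\sum_{i:\,\delta_i\in\Delta_j}\psi(\beta_i),\qquad\mu_j:=q_{\{j\}}Np.
\]
Then $\Sigma_j$ has mean at most $(1+\epsilon^2/2)\mu_j$ and variance at most $\epsilon^2\mu_j$. Apply Chebyshev's inequality with the deviation $\sqrt{\epsilon\mu_j}\le1+\epsilon\mu_j/4$. With probability at least $1-m\epsilon$,
\begin{equation}\label{eq:sigma}
\Sigma_j\le(1+\epsilon)\mu_j+1\quad\text{for all }j.
\end{equation}

Condition on the $\delta_i$. If $\delta_i\in\Delta_j$, let $R_i$ be constant on each cell of $\mathcal P_j$, with standard normal values that are independent over $i$ and over cells. The process $\sqrt{1-s^2}\,\xi_i+sR_i$ has covariance $1$ within cells and $1-s^2$ between them, and this dominates $k^{\delta_i}$. By Theorem~\ref{thm:gordon}, $\Prob(V_N\le p)\le\Prob(U=0)$, where $U$ counts the points of $S$ that satisfy \eqref{eq:beta} for all $i$.

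Now condition also on the $\xi_i$. Call a cell of $\mathcal P_j$ open if \eqref{eq:beta} holds on it for all $i$ with $\delta_i\in\Delta_j$. This has probability $\e^{-\Sigma_j}$, independently over $j$ and over cells. The variable $U$ counts the points whose $m$ cells are all open. Grouping pairs of points by the set $A$ of partitions in which they share a cell, we obtain, conditionally,
\[
\Prob(U=0)\le\frac{\E U^2}{(\E U)^2}-1\le\sum_{A\ne\emptyset}c_A\exp\Big(\sum_{j\in A}\Sigma_j\Big).
\]
The claim follows from \eqref{eq:sigma}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loglog}}
Write $\sigma(b):=\sum_l1/b_l$ and fix $\tau\in(0,1/2]$. Constants in this proof do not depend on $N$ or $p$.

\medskip\noindent\emph{Upper bound.} Fix $b\in(0,2]^n$ with $q:=\Prob(a(\delta)\ge b)>0$, and put $b'=(1-\tau)b$. Let $Z(x)=\sqrt{2K_\tau}\sum_lW_l(x_l)$, where the $W_l$ are independent fractional Brownian motions with Hurst indices $b_l'/2$. Its metric satisfies
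\[
\varrho(x,y)^2=2K_\tau\sum_l|x_l-y_l|^{b'_l}\ge2(1-k^\delta(x,y))\qquad\text{whenever }a(\delta)\ge b.
\]
Let $r\le1$. For a small constant $c$, boxes with sides $cr^{2/b_l'}$ have diameter at most $r$. Hence $H(r)\le\sigma(b')\log(r^{-2})+O(1)$. Each ball of radius $r$ lies in a box with sides $O(r^{2/b_l'})$. By stationarity of increments and self-similarity, $\Lambda(r)=O(1)$. Lemma~\ref{lem:upper} with $\epsilon=\tau$ and \eqref{eq:mills} now give
\begin{equation}\label{eq:up}
\Prob(V_N>p)\le C\exp\Big(\frac{\sigma(b)}{1-\tau}\log L-(1-\tau)qNp\Big).
\end{equation}

\medskip\noindent\emph{Lower bound.} Round each $a_l(\delta)$ up to an integer power of $1+\tau$. The rounded vector takes finitely many values $a^1,\dots,a^m$, on nonempty sets $\Delta_1,\dots,\Delta_m$. Choose an integer $Q\ge2$ with $\log(2Q)\le(1+\tau)\log Q$, and put
\[
g_{jl}:=\Big\lfloor\frac{\log L}{(1+\tau)^2a^j_l\log(2Q)}\Big\rfloor,\qquad g:=\max_{j,l}g_{jl}.
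\]
Let $S$ consist of the points whose coordinates have the form $\sum_{i=1}^ge_i(2Q)^{-i}$ with digits $e_i\in\{0,2,\dots,2Q-2\}$. Two points share a cell of $\mathcal P_j$ if, for every $l$, their $l$-th coordinates agree in the first $g_{jl}$ digits.

Two such coordinates that first differ at digit $i$ are at least $(2Q)^{-i}$ apart. So if $x,y$ lie in different cells of $\mathcal P_j$, then $|x_l-y_l|\ge(2Q)^{-g_{jl}}$ for some $l$. For $\delta\in\Delta_j$ this gives
\begin{equation}\label{eq:sep}
1-k^\delta(x,y)\ge K_\tau^{-1}L^{-1/(1+\tau)}.
\end{equation}
Since $u^2\ge L/2$, Lemma~\ref{lem:cells} applies for any fixed $\epsilon\le\tau$ once $p$ is small.

Fix $A\ne\emptyset$ and let $b_l:=\min_{j\in A}a_l^j/(1+\tau)$. Then $a(\delta)\ge b$ on $\bigcup_{j\in A}\Delta_j$. Consequently $b\in(0,2]^n$, $\sigma(b)\ge n/2$ and $\chi q_A\le\sigma(b)$. Moreover,
\[
c_A=\prod_lQ^{-\max_{j\in A}g_{jl}}\le Q^nL^{-\sigma(b)/(1+\tau)^4}.
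\]
If $Np\le\chi(1+\tau)^{-6}\log L$, then $\e^{(1+\epsilon)q_ANp}\le L^{\sigma(b)/(1+\tau)^5}$. Every term of the sum in Lemma~\ref{lem:cells} then tends to zero as $p\to0$. Since $m$ does not depend on $\epsilon$, letting $\epsilon\to0$ shows that
\begin{equation}\label{eq:low}
\Prob(V_N\le p)\to0\quad\text{as }p\to0,\text{ uniformly over }N\text{ with }Np\le\chi(1+\tau)^{-6}\log L.
\end{equation}

\medskip\noindent\emph{Conclusion.} Optimize over $b$ in \eqref{eq:up}, and let $\tau\to0$ in \eqref{eq:up} and \eqref{eq:low}. This proves Claim 2. Next take $p=c\log\log N/N$, so that $\log L\sim\log\log N$. The same two estimates show that $\Prob(V_N>p)$ tends to zero for $c>\chi$ and to one for $c<\chi$. This is convergence in probability.

For convergence in $L^1$, let $N\ge16$ and $y\ge1$. If $y\log\log N\le N$, apply \eqref{eq:up} with $b=(a_0,\dots,a_0)$, $\tau=1/2$ and $p=y\log\log N/(10N)$. Then $L\le(\log N)^2$, and so
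\[
\Prob(NV_N>y\log\log N)\le C(\log N)^{4n/a_0-y/20}.
\]
For larger $y$ the left side is zero. The right side is at most $C\e^{-y/40}$ for $y\ge160n/a_0$, which gives uniform integrability.

Finally, consider the finite sets $X_N$. The upper bounds persist because $J$ is monotone in the domain. For the lower bound, move each point of $S$ to a nearest point of $X_N$ in the sup-norm. For large $N$ we have $(2Q)^{-g}\ge L^{-1/a_0}\ge(\log N)^{-1/a_0}$, so the coordinate separations used above shrink by a factor of at most two. This changes only the constant in \eqref{eq:sep}.

\subsection{Proof of Theorem~\ref{thm:general}}
Let $Z$ be the GP with kernel $k$. Its metric satisfies $\varrho^2=2(1-k)$, and $H,\Lambda$ now refer to $Z$. The metric of $Z_\lambda$ satisfies
\[
\varrho_\lambda^2=2(1-\e^{-\lambda\varrho^2/2})\le\lambda\varrho^2.
\]
In particular, $\Gamma(\lambda)<\infty$ by Sudakov--Fernique.

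\begin{lemma}[Geometry of $\Gamma$]\label{lem:geometry}
For all $\lambda,r>0$:
\begin{enumerate}
\item $\Gamma(\lambda)\le\Gamma(c\lambda)\le c\,\Gamma(\lambda)$ for $c\ge1$;
\item $\Lambda(r)\le5\Gamma(r^{-2})$;
\item $\sqrt{H(r)}\le c_0+\sqrt{\Gamma(\lambda)/(1-\e^{-\lambda r^2/2})}$;
\item $\sqrt{\Gamma(\lambda)}\le(1+r\sqrt\lambda)\sqrt{H(r)}+r\sqrt{\lambda\Lambda(r)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first three claims follow from Sudakov--Fernique. For the first, $\varrho_\lambda^2\le\varrho_{c\lambda}^2\le c\varrho_\lambda^2$ by concavity. For the second, $1-\e^{-z}\ge2z/5$ on $[0,2]$, so $\varrho_{1/r^2}^2\ge2\varrho^2/(5r^2)$ on every ball of radius $r$. For the third, $\varrho_\lambda^2\ge2(1-\e^{-\lambda r^2/2})$ between distinct points of an $r$-separated set, and we compare with independent normals using Theorem~\ref{thm:standard}(4).

For the fourth, cover $X$ by $\e^{H(r)}$ balls $B(x_j,r)$. The expected maximum of the $Z_\lambda(x_j)$ is at most $\sqrt{2H(r)}$. The maximum of $Z_\lambda-Z_\lambda(x_j)$ over any finite subset of $B(x_j,r)$ is $r\sqrt\lambda$-subgaussian, with mean at most $r\sqrt{\lambda\Lambda(r)}$. Apply Theorem~\ref{thm:standard}(3) to these maxima and add the two bounds.
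\end{proof}

Separated points account only for the term $H$ in part 4. To capture the term $\Lambda$ as well, we add the scenarios one at a time and track the Gaussian width of the set of survivors. Adding constraints one at a time is standard for perceptrons~\cite{Tal}. Rotating a pair of independent copies of a GP is also a standard device, used for level sets in~\cite{CDD}. The point of the next lemma is that the loss in \emph{squared} width is bounded independently of the set.

\begin{lemma}[Cost of one constraint]\label{lem:step}
Let $R$ be a unit-variance GP on a finite set $S$. For deterministic $S'\subset S$, put $w(S'):=\E\max_{S'}R$, with $w(\emptyset):=0$, and $\Pi(S'):=\max\{w(S'),1\}^2$. For $b\in\real$, let $S_b:=\{x\in S:R(x)<b\}$. Then
\[
\E\,\Pi(S_b)\ge\Pi(S)-C_1\min\{\e^{-b},\e^{-b/4}\},
\]
where $C_1$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $w=w(S)$. We may assume that $w\ge1$, since otherwise $\Pi(S_b)=\Pi(S)=1$. Let $R'$ be an independent copy of $R$. For $t\ge0$, let $x(t)$ maximize $R'-tR$ over $S$, with ties broken in a fixed order. The processes
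\[
Y=\frac{R'-tR}{\sqrt{1+t^2}},\qquad Y'=\frac{tR'+R}{\sqrt{1+t^2}}
\]
are independent copies of $R$, and $x(t)$ is a function of $Y$. Hence $Y'(x(t))$ is standard normal and independent of $Y$. It follows that
\[
R(x(t))=\frac{Y'(x(t))-t\max_SY}{\sqrt{1+t^2}}
\]
is $1$-subgaussian with mean $-tw/\sqrt{1+t^2}$.

Let $m=\lfloor w\rfloor\ge w/2$. For $0\le j\le m$, put $y_j=x(j/w)$ and $A_j=\{R(y_j)\ge b\}$. The mean of $R(y_j)$ lies in $[-j,-j/2]$, so $\|R(y_j)\|_{L^2}\le j+1$. For $\gamma\in\{1/4,1\}$, Chernoff's bound with parameter $2\gamma$ gives
\begin{equation}\label{eq:chernoff}
\Prob(A_j)^{1/2}\le\e^{\gamma^2-\gamma b-\gamma j/2}.
\end{equation}

Consider the loss $\ell:=\max_SR'-\max_{S_b}R'$, where an empty maximum is zero. Then $\E\ell=w-\E w(S_b)$. Given $R$, each of the two maxima has mean in $[0,w]$ and variance at most one, so $\|\ell\|_{L^2}\le2(w+1)$. Outside $A_0$ we have $\ell=0$. If $j\ge1$ is the first index for which $A_j$ fails, then $y_j\in S_b$, and the optimality of $y_j$ gives
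\[
\ell\le R'(y_0)-R'(y_j)\le\frac jw\big(R(y_0)-R(y_j)\big).
\]
This case is contained in $A_{j-1}$. The remaining case, in which no $A_j$ fails, is contained in $A_m$. By Cauchy--Schwarz and \eqref{eq:chernoff},
\[
\E\ell\le\sum_{j=1}^m\frac{j(j+2)}w\,\Prob(A_{j-1})^{1/2}+2(w+1)\Prob(A_m)^{1/2}\le\frac{C_1\e^{-\gamma b}}{2w},
\]
because $\sum_jj(j+2)\e^{-j/8}$ converges and $w(w+1)\e^{-w/16}$ is bounded. Finally, the inequality $z^2\ge w^2-2w(w-z)$ yields $\E w(S_b)^2\ge w^2-2w\E\ell$.
\end{proof}

\begin{lemma}[Lower bound from the width]\label{lem:width}
If $\Gamma(u^2/K)\ge1$, then $\Prob(V_N\le p)\le C_2Np/\Gamma(u^2/K)$, where $C_2=9C_1$.
\end{lemma}

\begin{proof}
Let $\lambda=u^2/K$ and $s=1/(2u)$. Take a finite $S_0\subset X$, and let $R_1,\dots,R_N$ be independent copies of $Z_\lambda$ on $S_0$. The kernel of $\sqrt{1-s^2}\,\xi_i+sR_i$ is
\[
1-s^2(1-k_\lambda)\ge1-s^2\lambda(1-k)\ge k^{\delta_i}.
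\]
Let $S_i:=\{x\in S_{i-1}:R_i(x)<\beta_i\}$. Theorem~\ref{thm:gordon}, applied given the $\delta_i$, shows that $\Prob(V_N\le p)\le\Prob(S_N=\emptyset)$.

By \eqref{eq:density} with $v=1/2$, we have $\E\min\{\e^{-\beta_i},\e^{-\beta_i/4}\}\le\frac32p\,(2+4)=9p$. Apply Lemma~\ref{lem:step} given $S_{i-1}$ and $\beta_i$, and sum over $i$. This gives
\[
\E\big(\Pi(S_0)-\Pi(S_N)\big)\le C_2Np.
\]
The variable on the left is nonnegative, and it equals $\Pi(S_0)-1$ when $S_N$ is empty. Therefore $(\Pi(S_0)-1)\Prob(V_N\le p)\le C_2Np$. The supremum of $\Pi(S_0)-1$ over finite $S_0$ is $2\Gamma(\lambda)-1\ge\Gamma(\lambda)$.
\end{proof}

Both claims of the theorem become weaker as $C$ grows, so we may choose $C$ separately for each.

\medskip\noindent\emph{Claim 1.} Let $\epsilon'=\epsilon/10$, and apply Lemma~\ref{lem:upper} to the process $\sqrt KZ$ with $E=\Delta$. With $r=\theta(\epsilon')/(u\sqrt K)$, it gives
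\[
\Prob(V_N>p)\le\exp\big(H(r)+\epsilon'\Lambda(r)-(1-\epsilon')Np\big).
\]
Take $\lambda=2r^{-2}\log(1/\epsilon')$, so that $r^{-2}\le\lambda\le CL$. By parts 1--3 of Lemma~\ref{lem:geometry},
\[
H(r)+\epsilon'\Lambda(r)\le\Big(\frac{1+\epsilon'}{1-\epsilon'}+5\epsilon'\Big)\Gamma(\lambda)+\Big(1+\frac1{\epsilon'}\Big)c_0^2\le(1+\epsilon)\Gamma(CL)+C.
\]

\medskip\noindent\emph{Claim 2.} Let $\lambda=L/C$ and $\lambda'=u^2/K$, so that $\lambda'/\lambda\ge C/(2K)$. Take $C\ge2K$. The hypothesis then implies $\Gamma(\lambda')\ge\Gamma(\lambda)\ge\max\{1,Np\}$. If $\Gamma(\lambda')\ge C_2\Gamma(\lambda)/\epsilon$, Lemma~\ref{lem:width} proves the claim. We may therefore assume that
\begin{equation}\label{eq:flat}
\Gamma(\lambda')<C_2\Gamma(\lambda)/\epsilon.
\end{equation}

Let $v=v(\epsilon/2)$ be given by Lemma~\ref{lem:cells}. We first check that $u^2\ge2v^2$. Otherwise $\lambda'(1-k)\le4v^2$, and the inequality $1-\e^{-z}\ge z/(1+z)$ gives
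\[
\varrho_{\lambda'}^2\ge\frac{\lambda'\varrho^2}{1+4v^2}\ge\frac{C}{2K(1+4v^2)}\,\varrho_\lambda^2.
\]
For large $C$, Sudakov--Fernique then contradicts \eqref{eq:flat}.

Now put $r=v\sqrt{2K}/u$. Then $r^{-2}\le\lambda'$, so $\Lambda(r)\le5C_2\Gamma(\lambda)/\epsilon$ by Lemma~\ref{lem:geometry} and \eqref{eq:flat}. Also $r^2\lambda\le4Kv^2/C$. If $C$ is large in terms of $\epsilon$ and $K$, part 4 of Lemma~\ref{lem:geometry} therefore gives
\[
H(r)\ge(1-\epsilon/2)\Gamma(\lambda).
\]
Let $S$ be an $r$-separated set of size $\e^{H(r)}$. Its distinct points satisfy $1-k^\delta\ge r^2/(2K)=v^2/u^2$. Apply Lemma~\ref{lem:cells} with $m=1$ and the partition into singletons. Since $(1+\epsilon/2)(1-\epsilon)\le1-\epsilon/2$, the hypothesis on $Np$ gives, for large $C$,
\[
\Prob(V_N\le p)\le\frac\epsilon2+\exp\big(1-H(r)+(1+\epsilon/2)Np\big)\le\frac\epsilon2+\e^{1-C}\le\epsilon.
\]

\subsection{Proof of Corollary~\ref{cor:complexity}}
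If $\epsilon\le1/2$ and $\epsilon<1-\zeta$, then Theorem~\ref{thm:general} gives
\begin{equation}\label{eq:sandwich}
(1-\epsilon)\Gamma(L/C)-C\le pN^*(p,\zeta)\le\frac{(1+\epsilon)\Gamma(CL)+C+\log(1/\zeta)}{1-\epsilon}+p.
\end{equation}
A fixed point survives with probability $(1-p)^N$, so we also have $pN^*(p,\zeta)\ge\frac12\log(1/\zeta)$.

For the first claim, take $\epsilon=1/4$ and use part 1 of Lemma~\ref{lem:geometry}. The additive constants are absorbed because $\log(1/\zeta)\ge\log2$. For the second claim, monotonicity and $\Gamma(2\lambda)\sim\Gamma(\lambda)$ imply $\Gamma(CL)\sim\Gamma(L/C)\sim\Gamma(L)$. Divide \eqref{eq:sandwich} by $\Gamma(L)$, let $p\to0$, and then let $\epsilon\to0$.

\end{document}
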